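# Convex Functionals of Bolza with Nonconvex Lagrangians

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Consider a functional of Bolza

$$\Phi(x)=l(x(0),x(T))+\int_0^T L(t,x(t),\dot x(t))\,dt \tag{1.1}$$

on arcs in $\mathbb R^n$. The duality theory of Rockafellar [9] applies when $l$ and the functions $L(t,\cdot,\cdot)$ are convex, with $+\infty$ permitted as a value. In that case we call $\Phi$ *fully convex*. A fully convex functional is convex [9, Theorem 1], and our subject is the converse.

The literal converse fails for a trivial reason. One can add a total derivative $dS(t,x)/dt$ to $L$ and compensate in $l$, spoiling the convexity of the data without changing $\Phi$. The question must therefore allow a change of data. It should also allow the state to be enlarged, as is done in [9, Section 4] to accommodate controls. We ask: if $\Phi$ is convex, is there a fully convex functional $\Psi$ on arcs $(x,y)$ in $\mathbb R^n\times\mathbb R^N$ such that

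$$\Phi(x)=\inf_y\Psi(x,y), \tag{1.2}$$

and how large must $N$ be?

We give the following answers for data of class $C^3$, with (1.2) required on a bounded set of Lipschitz arcs.

If $n=1$, $L_{vv}>0$, and $l$ is a sum of functions of the separate endpoints, then every convex $\Phi$ satisfies (1.2) with $N=0$ (Theorem 1). This fails for $n=2$, even for an autonomous polynomial Lagrangian of degree four (Example 2).

For arbitrary $n$ and $l$, a finite $N$ suffices whenever the second variation of $\Phi$ is uniformly positive on bounded sets (Theorem 2). With bounds imposed on the initial point and the velocity, such a problem thus has a dual problem of Bolza without a duality gap, although its own Lagrangian need not be convex.

Neither the uniform positivity nor the boundedness can be dropped, already for $n=2$ (Theorem 3). In particular, there is a time-dependent Lagrangian of class $C^\infty$ in the plane whose integral is convex, but which satisfies (1.2) *for no finite $N$ on any neighborhood of the zero arc*. In this integral the past and future of an arc interact only through the two coordinates of $x(t)$. Nevertheless, no finite number of states can express the interaction in fully convex terms.

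For quadratic functionals with separated endpoint terms and $L_{vv}>0$, Legendre's classical use of the Riccati equation gives (1.2) with $N=0$ in every dimension; compare Willems [12]. The same device yields quadratic verification functions near a single arc, as in Clarke and Zeidan [2]. Dacorogna [3] studied the convexity of scalar integrals and characterized it for integrands of the forms $a(x)\dot x^{2k}$ and $g(x)+h(\dot x)$; see also [4]. Theorem 1 belongs to this line of work, its point being that no special form of $L$ is assumed. Griewank and Toint [6] investigated when a convex sum of functions, each involving few variables, can be rearranged into a sum of convex ones. Examples 1 and 2 are continuous-time relatives of the obstructions in their setting.

Our main results are Theorems 2 and 3. Exact convex formulations of nonconvex control problems are known in terms of measures (see Vinter [11]), and finite moment approximations of these converge under suitable hypotheses [8]. We know of no earlier result deciding when finitely many additional states reproduce the whole functional exactly. There is an analogy with semidefinite representation of convex sets, where positive curvature is sufficient (Helton and Nie [7]) and convexity is not (Scheiderer [10]). From [7] we borrow the plan of constructing representations locally and joining them by a convex hull, in the manner of Balas [1]. Our lower bound adapts two ideas from polyhedral theory: an extended formulation forces a factorization (Yannakakis [13]), and generic data admit no small factorization (compare [5]). In those theories the permitted convex functions are restricted. Here they are arbitrary, and the obstruction comes from locality in time.

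The sections are as follows:

1. Introduction
2. Basic assumptions
3. The second variation
4. Problems with one state variable
5. Some examples
6. Existence of convex representations
7. Lower bounds on the number of states
8. Functionals with no convex representation.

Sections 7 and 8 can be read directly after Section 2.

## 2. Basic Assumptions

As in [9], $A_n^p$ is the space of absolutely continuous arcs $[0,T]\to\mathbb R^n$ with derivative in $L^p$. The balls of $A_n^\infty$ are

$$X_R=\{x\mid |x(0)|\le R,\ |\dot x(t)|\le R\text{ a.e.}\},\qquad R>0 .$$

We put $\|\xi\|^2=\int_0^T(|\xi|^2+|\dot\xi|^2)\,dt$, and recall that $\max|\xi|$ is at most a constant times $\|\xi\|$. For a symmetric matrix $P$ we write $P[\xi]=\langle P\xi,\xi\rangle$, and for a differentiable function $f$ we write

$$B_f(z;\xi)=f(z+\xi)-f(z)-\langle\nabla f(z),\xi\rangle .$$

For a Lagrangian, $\nabla L$, $\nabla^2L$ and $B_L$ refer to the variables $(x,v)$.

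A functional $\Psi$ of the form (1.1), with data $\tilde l,\tilde L$, is *fully convex* if it satisfies the four conditions of [9, Section 2], which can be put as follows.

(A) The functions $\tilde l$ and $\tilde L(t,\cdot,\cdot)$ are proper, convex and lower semicontinuous.

(B) $\tilde L$ is measurable for the product of the Lebesgue $\sigma$-field in $t$ and the Borel $\sigma$-field in $(x,v)$.

(C) $\tilde L(t,x,v)\ge\langle x,s(t)\rangle+\langle v,p(t)\rangle-\alpha(t)$ for some $s,\alpha\in L^1$ and $p\in L^\infty$.

(D) $\tilde L(t,x(t),v(t))$ has a summable majorant for some $x\in L^\infty$ and $v\in L^1$.

If $\tilde L$ is independent of $t$, (A) implies the rest. Under these conditions the integral of $\tilde L$ over any subinterval is a well-defined convex function of the arc, with values in $\mathbb R\cup\{+\infty\}$ [9, Section 3]. Full convexity is preserved by positive multiples, by rescaling the state or time, and by adding to $\tilde L$ an affine function of $(x,v)$ with bounded measurable coefficients.

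We call $\Phi$ *smooth* if $l$ and $L$ are real-valued and of class $C^3$, and we then regard it as a function on $A_n^\infty$. We say that $l$ is *separated* if $l(a,b)=l_0(a)+l_1(b)$. A smooth $\Phi$ is convex exactly when its second variation

$$\Phi''(x)[\xi]=\nabla^2l(x(0),x(T))[\xi(0),\xi(T)]+\int_0^T\nabla^2L(t,x,\dot x)[\xi,\dot\xi]\,dt$$

is always nonnegative. It is *strongly convex on bounded sets* if for each $R$ there is a $\gamma>0$ such that

$$\Phi''(x)[\xi]\ge\gamma\|\xi\|^2\qquad\text{for all }\xi\in A_n^\infty \tag{2.1}$$

whenever $x\in X_R$. In that case $L_{vv}$ is everywhere positive definite, by Legendre's necessary condition applied along affine arcs.

A *convex representation* of $\Phi$ on $X\subset A_n^\infty$, with $N$ additional states, is a fully convex $\Psi$ on $A_{n+N}^1$ such that (1.2) holds for all $x\in X$, the infimum being over $y\in A_N^1$. Unused states can always be adjoined. We denote the least possible $N$ by $N(\Phi,X)$, with $N(\Phi,X)=\infty$ if there is no representation.

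## 3. The Second Variation

The following fact is classical. We include the proof because uniform bounds will be needed.

**Proposition 1.** *Let $P_0,P_1,E(t),G(t)$ be symmetric $n\times n$ matrices and $F(t)$ an arbitrary one, all measurable in $t$ and of norm at most $M$, with $G(t)\ge cI$ for some $c>0$. Suppose that*

$$P_0[\xi(0)]+P_1[\xi(T)]+\int_0^T\big(E[\xi]+2\langle F\xi,\dot\xi\rangle+G[\dot\xi]\big)\,dt\ge0 \tag{3.1}$$

*for all $\xi\in A_n^\infty$. Then the symmetric solution of*

$$\dot K=E-(F-K)^{\mathsf T}G^{-1}(F-K),\qquad K(0)=P_0,$$

*exists on $[0,T]$ and satisfies $|K(t)|\le M(1+T)$ and $K(T)+P_1\ge0$. Moreover, for almost every $t$ and all $\xi,\eta\in\mathbb R^n$,*

$$E[\xi]+2\langle F\xi,\eta\rangle+G[\eta]\ge\dot K[\xi]+2\langle K\xi,\eta\rangle . \tag{3.2}$$

*Proof.* The two sides of (3.2) differ by $G[\eta+G^{-1}(F-K)\xi]$, so (3.2) holds wherever $K$ exists.

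Suppose $K$ exists on $[0,t]$. Since $\dot K\le E$, we have $K(t)\le M(1+T)I$. Given $u$, solve $\dot\xi=-G^{-1}(F-K)\xi$ on $[0,t]$ with $\xi(t)=u$, and put $\xi=u$ on $[t,T]$. For this arc, (3.1) reads

$$K(t)[u]+\int_t^TE(s)[u]\,ds+P_1[u]\ge0 .$$

Hence $K(t)\ge-M(1+T)I$. The solution therefore extends to $[0,T]$, and the case $t=T$ gives $K(T)+P_1\ge0$. ∎

Applied to $\Phi''(x)$, Proposition 1 produces a matrix $K_x(t)$ depending on the whole past of $x$. To make the data convex by a total derivative, one needs instead a Hessian $\nabla^2S(t,x(t))$ depending only on the present. For $n=1$ it is enough to take an infimum over all pasts.

## 4. Problems with One State Variable

**Theorem 1.** *Let $n=1$, and let $\Phi$ be smooth and convex, with $l$ separated and $L_{vv}>0$ everywhere. Then $N(\Phi,X_R)=0$ for every $R$.*

*Proof.* Put $f(t,x,v,k)=L_{xx}-(L_{xv}-k)^2/L_{vv}$, a function of class $C^1$. For each arc $x$ with $|\dot x|\le R$, Proposition 1 gives a solution on $[0,T]$ of

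$$\dot K_x=f(t,x,\dot x,K_x),\qquad K_x(0)=l_0''(x(0)),$$

with $K_x(T)\ge-l_1''(x(T))$. On any bounded set of such arcs, the functions $K_x$ are uniformly bounded and uniformly Lipschitz in $t$. Gronwall's inequality then gives $|K_{x+h}(t)-K_x(t)|\le C|h|$ for constants $|h|\le1$. Define

$$k(t,c)=\inf\{K_x(t)\mid x(t)=c,\ |\dot x|\le R\}.$$

(This is a required supply, in the sense of [12], for the second variation.)

Translating arcs shows that $k$ is locally Lipschitz in $c$, uniformly in $t$. If $x(t)=c$, then $|x(s)-c|\le R|s-t|$, and so

$$k(s,c)\le k(s,x(s))+C'|s-t|\le K_x(s)+C'|s-t|\le K_x(t)+C''|s-t| .$$

Thus $k$ is locally Lipschitz in $(t,c)$. Also $k(0,\cdot)=l_0''$ and $k(T,\cdot)\ge-l_1''$.

Let $k$ be differentiable at $(t,c)$, where $0<t<T$, and let $|v|\le R$. Any arc in the definition of $k(t,c)$ can be given the velocity $v$ after time $t$ without changing $K_x(t)$. Hence

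$$k(t+h,c+hv)\le K_x(t)+hf(t,c,v,K_x(t))+O(h^2)\qquad(h\downarrow0),$$

uniformly in $x$. Letting $K_x(t)\to k(t,c)$ and then $h\to0$, we obtain

$$k_t+vk_x\le L_{xx}-(L_{xv}-k)^2/L_{vv}. \tag{4.1}$$

Now set $S(t,x)=\int_0^x(x-r)k(t,r)\,dr$. For all $t$ outside a null set, $k$ is differentiable at $(t,r)$ for almost every $r$. For these $t$, the derivative $S_t(t,x)=\int_0^x(x-r)k_t(t,r)\,dr$ exists for every $x$, and

$$\tilde L=L-S_t-vS_x$$

has a locally Lipschitz gradient in $(x,v)$. Its Hessian is almost everywhere

$$\begin{pmatrix}L_{xx}-k_t-vk_x&L_{xv}-k\\ L_{xv}-k&L_{vv}\end{pmatrix},$$

which is positive semidefinite for $|v|\le R$ by (4.1). So $\tilde L(t,\cdot,\cdot)$ is convex on that strip. The functions $\tilde l_0=l_0-S(0,\cdot)$ and $\tilde l_1=l_1+S(T,\cdot)$ are convex as well.

Redefine $\tilde L$ to be $+\infty$ outside the rectangle $|x|\le R(1+T)$, $|v|\le R$, and to be $0$ inside it for the exceptional $t$. It is measurable, and bounded on the rectangle, so (A)–(D) hold. Since $S_x$ is continuous, $\frac d{dt}S(t,x(t))=S_t+S_x\dot x$ almost everywhere along every $x\in X_R$. The new data therefore define the same functional on $X_R$. ∎

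## 5. Some Examples

We show that Theorem 1 fails if the endpoints are coupled, or if $n=2$.

**Example 1.** Let $n=T=1$ and

$$\Phi(x)=2x(0)x(1)+\int_0^1\dot x^2\,dt=x(0)^2+x(1)^2+\int_0^1\big(\dot x-x(1)+x(0)\big)^2dt .$$

The second expression shows that $\Phi$ is strongly convex. We claim that $N(\Phi,X_2)\ge1$.

Suppose fully convex data $\tilde l,\tilde L$ gave $\Phi$ on $X_2$. Then

$$g(x)=\int_0^1(\tilde L-L)\,dt=2x(0)x(1)-\tilde l(x(0),x(1))$$

would depend only on the endpoints. Evaluating it on arcs that vanish at $1/2$ and are affine on each side, we find $g(x)=g_0(x(0))+g_1(x(1))$ for endpoints in $[-1,1]$. Thus $g(x)+g(-x)-2g(0)$ has the same value for $x\equiv1$ and for $x=1-2t$. For the first arc it is nonnegative, by convexity of $\tilde L$. For the second it is at most $-4$, by convexity of $\tilde l$. This is a contradiction.

**Example 2.** Let $n=2$ and

$$L(x,v)=|v|^2+x_1^2v_2+x_1^4+|x|^4,\qquad l_0(x)=l_1(x)=h(x)=|x|^2+|x|^4 .$$

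The term $x_1^2v_2$ describes a magnetic field varying linearly with position.

**Lemma.** *This functional is strongly convex on bounded sets, and $N(\Phi,A_2^\infty)\le1$.*

*Proof.* In any dimension, $B_{|\cdot|^4}(z;\xi)=(|z+\xi|^2-|z|^2)^2+2|z|^2|\xi|^2$. With $u=(z_1+\xi_1)^2-z_1^2$, it follows that

$$\begin{aligned}B_L(z,\zeta;\xi,\eta)&\ge|\eta|^2+\zeta_2\xi_1^2+u\eta_2+u^2+2|z|^2|\xi|^2\\&\ge\tfrac12|\eta|^2+\zeta_2\xi_1^2+2z_2\xi_1\eta_1,\\ B_h(z;\xi)&\ge\tfrac12|\xi|^2+|z_2|\xi_1^2 .\end{aligned}\tag{5.1}$$

Along arcs, with $\zeta=\dot z$ and $\eta=\dot\xi$, the expression $\zeta_2\xi_1^2+2z_2\xi_1\eta_1$ is the derivative of $z_2\xi_1^2$. Hence $\Phi''(z)[\xi]\ge|\xi(0)|^2+\int|\dot\xi|^2$.

Introduce a scalar state $y$ with velocity $w$. For $z,\zeta\in\mathbb R^2$, consider the following affine functions of $(x,y,v,w)$:

$$\sigma_z=z_2(y-2z_1x_1+z_1^2),$$

$$\sigma'_{z,\zeta}=\zeta_2(y-2z_1x_1+z_1^2)+z_2(w-2\zeta_1x_1-2z_1v_1+2z_1\zeta_1).$$

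Define

$$\tilde L=\sup_{z,\zeta}\{L(z,\zeta)+\langle\nabla L(z,\zeta),(x-z,v-\zeta)\rangle+\sigma'_{z,\zeta}\},$$

$$\tilde l_i=\sup_z\{h(z)+\langle\nabla h(z),x-z\rangle+(-1)^i\sigma_z\},\qquad i=0,1 .$$

When $y=x_1^2$ and $w=2x_1v_1$, (5.1) gives $\tilde L\le L(x,v)$ and $\tilde l_i\le h(x)$. Thus (A) holds, and the resulting functional satisfies $\Psi(x,x_1^2)\le\Phi(x)$.

For an arbitrary arc $y$, choose $z=x(t)$ and $\zeta=\dot x(t)$ in the suprema. With $\sigma=x_2(y-x_1^2)$, we get

$$\Psi(x,y)\ge\Phi(x)+\sigma(0)-\sigma(T)+\int_0^T\dot\sigma\,dt=\Phi(x).\qquad∎$$

**Lemma.** *For all sufficiently large $R$, $N(\Phi,X_R)=1$.*

*Proof.* Suppose fully convex data $\tilde l,\tilde L$ give $\Phi$ on $X_R$, where $R\ge9/T$. Then $\int_0^T(\tilde L-L)\,dt$ has the same finite value on all arcs in $X_R$ that vanish at both ends. For $T/3\le t\le2T/3$ and $|c|\le3$, we may therefore define $V(t,c)=\int_0^t(\tilde L-L)$ along any arc of speed at most $R$ from $0$ to $c$.

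Take

$$a_1=(-1,0),\quad a_2=(1,0),\quad a_3=(0,1),\qquad b_1=(1,1),\quad b_2=(1,-1),\quad b_3=(2,0),$$

and put $\Delta_if(a)=f(a+b_i)+f(a-b_i)-2f(a)$. For every function $f$,

$$\sum_i\Delta_if(a_i)=\sum_i\Delta_if(-a_i), \tag{5.2}$$

since both sides equal the sum of $f$ over the four points $(\pm2,\pm1)$, minus $2f(1,0)+2f(-1,0)$. Let $g(t)$ be this common value for $f=V(t,\cdot)$.

Divide $[T/3,2T/3]$ into $m$ intervals of length $s$, where $2/s=6m/T\le R$. On one of them, $[t,t+s]$, let $c_i$ move uniformly from $a_i$ to $-a_i$. The second difference of $\int\tilde L$ over the three arcs $c_i+b_i$, $c_i$, $c_i-b_i$ is nonnegative. The corresponding second differences of $\int x_1^2\dot x_2$ are $0,0,-16$, and the other terms of $L$ contribute $O(s)$. Summing over $i$ and using (5.2), we obtain

$$0\le g(t+s)-g(t)-16+Cs .$$

The same argument, for straight arcs joining $a_i$ and $a_i\pm b_i$ to the origin at time $0$ or $T$, gives

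$$0\le g(T/3)+C,\qquad 0\le-g(2T/3)+C .$$

Here $C$ depends only on $T$. Adding all these inequalities yields $16m\le C(2+T/3)$. For large $R$ we can choose $m$ so that this is false. ∎

## 6. Existence of Convex Representations

In Example 2 the additional state plays the role of a second moment. In general, second moments suffice in a thin tube around any arc, and finitely many tubes can be combined.

**Proposition 2.** *Let $\Phi$ be smooth, with $l$ separated and $L_{vv}$ everywhere positive definite. Let $C,V\subset\mathbb R^n$ be nonempty compact convex sets, and let*

$$X=\{x\in A_n^\infty\mid x(0)\in C,\ \dot x(t)\in V\text{ a.e.}\}.$$

*Suppose (2.1) holds with one $\gamma>0$ for all $x\in X$. Then for some $N$ there is a fully convex $\Psi$ on $A_{n+N}^1$, whose data are $+\infty$ outside bounded sets, such that*

$$\min_y\Psi(x,y)=\begin{cases}\Phi(x)&\text{if }x\in X,\\+\infty&\text{if }x\in A_n^1\setminus X.\end{cases}\tag{6.1}$$

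*Proof.* Choose $\delta>0$ so that, for every $z\in X$, the form

$$\Phi''(z)[\xi]-\delta\big(|\xi(0)|^2+|\xi(T)|^2+\|\xi\|^2\big)$$

is nonnegative, and $L_{vv}(t,z(t),v)\ge2\delta I$ for $v\in V$. Proposition 1, applied to this form, gives matrices $K_z(t)$ with $K_z$ and $\dot K_z$ bounded independently of $z$.

We claim that there is a $\rho>0$, independent of $z$, such that

$$B_{l_0}(z(0);\xi)\ge\tfrac12K_z(0)[\xi],\qquad B_{l_1}(z(T);\xi)\ge-\tfrac12K_z(T)[\xi], \tag{6.2}$$

$$B_L(t,z(t),\dot z(t);\xi,\eta)\ge\tfrac12\dot K_z(t)[\xi]+\langle K_z(t)\xi,\eta\rangle \tag{6.3}$$

for almost every $t$, whenever $|\xi|\le\rho$ and $\dot z(t)+\eta\in V$.

Indeed, the quadratic Taylor terms of the left sides exceed the right sides by at least $\frac\delta2|\xi|^2$ in (6.2) and $\frac\delta2(|\xi|^2+|\eta|^2)$ in (6.3). Hence both hold for $|\xi|,|\eta|\le r$, with a uniform $r>0$. If $|\eta|\ge r$ and $\xi=0$, the left side of (6.3) is at least $\delta r^2$ and the right side vanishes. Both sides are uniformly Lipschitz in $\xi$ for $|\xi|\le1$, so the claim follows.

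By the Arzelà–Ascoli theorem there are $u_1,\dots,u_m\in X$ such that every arc in $X$ is within uniform distance $\rho/2$ of some $u_i$. The additional state will be

$$y=(\lambda_i,a_i,Y_i)_{i=1}^m,$$

where $\lambda_i\in\mathbb R$, $a_i\in\mathbb R^n$, and $Y_i$ is a symmetric $n\times n$ matrix. For $x\in\mathbb R^n$, let $\pi_i(x)=(x,y)$, where the $i$th block of $y$ is $(1,x,xx^{\mathsf T})$ and the other blocks vanish.

Define $\tilde L(t,w,w')$ as the infimum of $\sum_\alpha\theta_\alpha L(t,x_\alpha,v_\alpha)$ over all finite convex combinations

$$(w,w')=\sum_\alpha\theta_\alpha\big(\pi_{i_\alpha}(x_\alpha),\,D\pi_{i_\alpha}(x_\alpha)v_\alpha\big),\qquad |x_\alpha-u_{i_\alpha}(t)|\le\rho/2,\quad v_\alpha\in V. \tag{6.4}$$

Similarly, let $\tilde l_0(w)$ be the infimum of $\sum\theta_\alpha l_0(x_\alpha)$ over convex combinations $w=\sum\theta_\alpha\pi_{i_\alpha}(x_\alpha)$ with $x_\alpha\in C$ and $|x_\alpha-u_{i_\alpha}(0)|\le\rho/2$. Define $\tilde l_1$ from $l_1$ in the same way, with the sole restriction $|x_\alpha-u_{i_\alpha}(T)|\le\rho/2$.

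These functions are convex in $(w,w')$. Carathéodory's theorem bounds the number of terms needed. By compactness, the infima are therefore attained when finite, and are lower semicontinuous in all variables, including $t$. The functions are bounded on their effective domains, which are bounded sets. Thus (A)–(C) hold, and (D) holds along $\pi_1(u_1)$. Let $\Psi$ be the resulting functional. If $x\in X$ is within $\rho/2$ of $u_i$, then $\Psi(\pi_i(x))\le\Phi(x)$.

Conversely, suppose $\Psi(x,y)<\infty$. By (6.4), the $\lambda_i$ are nonnegative constants with sum $1$, and $x=\sum a_i$. Blocks with $\lambda_i=0$ vanish and will be ignored. For the others, $z_i=a_i/\lambda_i$ belongs to $X$ and is within $\rho/2$ of $u_i$. In particular $x=\sum\lambda_iz_i\in X$. Put $\Sigma_i=Y_i-\lambda_iz_iz_i^{\mathsf T}$.

For almost every $t$, take a minimizing combination (6.4). For the terms with $i_\alpha=i$, write $\xi_\alpha=x_\alpha-z_i(t)$ and $\eta_\alpha=v_\alpha-\dot z_i(t)$. Then $|\xi_\alpha|\le\rho$, and summation over these terms gives

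$$\sum\theta_\alpha=\lambda_i,\qquad \sum\theta_\alpha\xi_\alpha=\sum\theta_\alpha\eta_\alpha=0,$$

$$\sum\theta_\alpha\xi_\alpha\xi_\alpha^{\mathsf T}=\Sigma_i,\qquad\sum\theta_\alpha(\xi_\alpha\eta_\alpha^{\mathsf T}+\eta_\alpha\xi_\alpha^{\mathsf T})=\dot\Sigma_i .$$

Averaging (6.3), we obtain

$$\tilde L(t,x,y,\dot x,\dot y)\ge\sum_i\Big(\lambda_iL(t,z_i,\dot z_i)+\tfrac12\frac d{dt}\operatorname{tr}(K_{z_i}\Sigma_i)\Big).$$

The chosen combination no longer appears, so no measurable selection is needed. Likewise (6.2) gives

$$\tilde l_0(x(0),y(0))\ge\sum_i\big(\lambda_il_0(z_i(0))+\tfrac12\operatorname{tr}(K_{z_i}\Sigma_i)(0)\big),$$

$$\tilde l_1(x(T),y(T))\ge\sum_i\big(\lambda_il_1(z_i(T))-\tfrac12\operatorname{tr}(K_{z_i}\Sigma_i)(T)\big).$$

On integrating and adding, the traces cancel. Since $\Phi$ is convex on $X$,

$$\Psi(x,y)\ge\sum_i\lambda_i\Phi(z_i)\ge\Phi(x).\qquad∎$$

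**Theorem 2.** *Let $\Phi$ be smooth and strongly convex on bounded sets, with $n$ arbitrary and $l$ not necessarily separated. Then $N(\Phi,X_R)<\infty$ for every $R$. The representation can be chosen to satisfy (6.1) with $X=X_R$, and with data equal to $+\infty$ outside bounded sets.*

*Proof.* We separate the endpoints by adjoining a state $c\in\mathbb R^n$. Let

$$\hat\Phi(x,c)=\kappa|x(0)-c(0)|^2+l(c(T),x(T))+\int_0^T\big(L(t,x,\dot x)+\kappa|\dot c|^2\big)\,dt .$$

The set $\hat X=\{(x,c)\mid x\in X_R,\ c\equiv x(0)\}$ has the form required in Proposition 2, and on it $\hat\Phi(x,c)=\Phi(x)$.

For a variation $(\xi,\omega)$, put $q^2=|\xi(0)-\omega(0)|^2+\int|\dot\omega|^2$. Then $|\omega(t)-\xi(0)|\le(1+T)^{1/2}q$. At every point of $\hat X$ we therefore have

$$\hat\Phi''[\xi,\omega]\ge\gamma\|\xi\|^2-Mq(q+\|\xi\|)+2\kappa q^2,$$

with $M$ independent of $\kappa$. For large $\kappa$ this is at least $\frac\gamma2\|\xi\|^2+q^2$, which dominates a positive multiple of $\|(\xi,\omega)\|^2$. Apply Proposition 2 to $\hat\Phi$, and count $c$ among the additional states. ∎

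**Corollary.** *Let $\Phi$ be as in Theorem 2, and let $C\subset\mathbb R^{2n}$ be a closed convex set containing the endpoint pair of some arc in $X_R$. Add the indicator of $C$ to the boundary function of the representation. Let $\Psi^d$ be the dual of the resulting functional in the sense of [9, Section 5]. Then*

$$\min\{\Phi(x)\mid x\in X_R,\ (x(0),x(T))\in C\}=-\inf\{\Psi^d(p)\mid p\in A_{n+N}^1\}.$$

*Proof.* By [9, Example 6], a feasible fully convex problem whose data are $+\infty$ outside bounded sets attains its minimum, and this minimum is the negative of the dual infimum. Now use (6.1). ∎

## 7. Lower Bounds on the Number of States

In this section $\Phi$ is smooth and $l=0$. Fix $\tau\in(0,T)$, and let $\Phi^-$ and $\Phi^+$ be the integrals of $L$ before and after $\tau$. Let $(z_c)_{c\in G}$ be a finite family of Lipschitz arcs. For a probability vector $\lambda$ on $G$, put

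$$z_\lambda=\sum\lambda_cz_c,\qquad J^\pm(\lambda)=\sum\lambda_c\Phi^\pm(z_c)-\Phi^\pm(z_\lambda).$$

Let $Z$ consist of the arcs equal to $z_\lambda$ before $\tau$ and to $z_\mu$ after $\tau$, for all $\lambda,\mu$ with $z_\lambda(\tau)=z_\mu(\tau)$. This is a bounded subset of $A_n^\infty$.

Convexity of $\Phi$ gives $J^-(\lambda)+J^+(\lambda)\ge0$. A convex representation gives more, since it allows different weights on the two sides of $\tau$.

**Proposition 3.** *Let $\varepsilon>0$, and suppose a fully convex $\Psi$ on $A_{n+N}^1$ satisfies*

$$\Big|\inf_y\Psi(x,y)-\Phi(x)\Big|\le\varepsilon\qquad\text{for all }x\in Z. \tag{7.1}$$

*Then there are vectors $e_c\in\mathbb R^{2(n+N)+2}$, each with first coordinate $1$, such that any probability vectors with $\sum\lambda_ce_c=\sum\mu_ce_c$ satisfy*

$$z_\lambda(\tau)=z_\mu(\tau),\qquad J^-(\lambda)+J^+(\mu)\ge-3\varepsilon .$$

*Proof.* Write $\Psi=\Psi^-+\Psi^+$, where $\Psi^-$ is the integral up to $\tau$ and $\Psi^+$ includes the boundary term. Both parts are convex. Choose $w_c=(z_c,y_c)$ with $\Psi(w_c)\le\Phi(z_c)+2\varepsilon$, and set

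$$d_c=\Psi^-(w_c)-\Phi^-(z_c),\qquad e_c=(1,w_c(0),w_c(\tau),d_c).$$

Then $\Psi^+(w_c)\le\Phi^+(z_c)-d_c+2\varepsilon$.

If $\sum\lambda_ce_c=\sum\mu_ce_c$, the arcs $w_\lambda=\sum\lambda_cw_c$ and $w_\mu=\sum\mu_cw_c$ agree at $0$ and at $\tau$. Following the first until $\tau$ and the second afterward gives an arc of cost $\Psi^-(w_\lambda)+\Psi^+(w_\mu)$. By (7.1) and convexity,

$$\begin{aligned}\Phi^-(z_\lambda)+\Phi^+(z_\mu)&\le\sum\lambda_c\Psi^-(w_c)+\sum\mu_c\Psi^+(w_c)+\varepsilon\\&\le\sum\lambda_c\Phi^-(z_c)+\sum\mu_c\Phi^+(z_c)+\sum(\lambda_c-\mu_c)d_c+3\varepsilon .\end{aligned}$$

The last sum vanishes. ∎

We next construct a convex functional for which such vectors cannot exist. The arcs will be indexed by a planar grid. Along the lines in each of many directions, the nonlinear parts of $\Phi^-$ and $\Phi^+$ will nearly cancel. Proposition 3 then forces the vectors $e_c$ to record these nonlinear parts, and there will be too many to record.

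**Proposition 4.** *Let $n=2$, let $N\ge0$ be an integer, and let $I\subset(0,T)$ be a nondegenerate compact interval. There exist a $C^\infty$ Lagrangian $L$ vanishing for $t\notin I$, a bounded set $Z\subset A_2^\infty$ of arcs vanishing outside $I$, and an $\varepsilon>0$, such that $\Phi=\int L$ is convex but no fully convex $\Psi$ on $A_{2+N}^1$ satisfies (7.1).*

*Proof.* *Step 1: a generic array.* Put

$$D=2N+6,\qquad k=2D+1,\qquad M=k(k+1),\qquad G=\{1,\dots,M\}^2 .$$

For $r=1,\dots,k$, let $\nu_r(c)=c_2-rc_1$. An *$r$-row* is a nonempty set $\{c\in G\mid\nu_r(c)=j\}$. There are at most $(r+1)M$ of these for each $r$, and hence at most $M^2$ pairs $(r,j)$ altogether.

Let $\mathcal E\subset\mathbb R^{kM^2}$ be the set of arrays of the form

$$\big(\langle q_{r,\nu_r(c)},e_c\rangle\big)_{1\le r\le k,\ c\in G},\qquad q_{r,j},\,e_c\in\mathbb R^D .$$

The $kM^2$ entries are polynomials in at most $2DM^2<kM^2$ variables, so they satisfy a nontrivial polynomial relation. The closure of $\mathcal E$ therefore has empty interior.

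Let $\theta=1/(8k)$. For functions $s_r\in C_c^\infty(\mathbb R^2)$, define

$$\phi_r^-=\nu_r^2-\theta c_1^2+s_r,\qquad\phi_r^+=\nu_r^2-\theta c_1^2-s_r,\qquad S_r=s_r-\theta c_1^2 .$$

If the Hessians of the $s_r$ are uniformly small enough, then

$$\sum_{r,\pm}b_r^\pm\nabla^2\phi_r^\pm(c)[u]+4\theta u_1^2\ge0\qquad\text{for all }c,u\in\mathbb R^2,\ b_r^\pm\in[0,1]. \tag{7.2}$$

To see this, it suffices to consider coefficients equal to $0$ or $1$. If all vanish, there is nothing to prove. If just the two coefficients with one index $r$ equal $1$, the terms in $s_r$ cancel and the form is $4\nu_r(u)^2$.

In every other case the form is positive definite when all $s_r=0$, and so remains so for small Hessians. With one nonzero coefficient it is $2\nu_r(u)^2+2\theta u_1^2$. If two distinct indices $r,j$ occur, it is at least

$$2\nu_r(u)^2+2\nu_j(u)^2-\tfrac12u_1^2\ge\nu_r(u)^2+\nu_j(u)^2,$$

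because $\nu_r(u)-\nu_j(u)=(j-r)u_1$. This proves (7.2).

When $s_j=0$, the second derivative of $\phi_j^\pm$ in the direction $(1,r)$ is $2(r-j)^2-2\theta$. For small Hessians we therefore also have:

$$\text{on each line }\nu_r=\text{const},\quad \phi_r^\pm\text{ is concave and }\phi_j^\pm\text{ is convex for }j\ne r. \tag{7.3}$$

Using bump functions at the grid points, we can assign arbitrary sufficiently small values to the $s_r(c)$, $c\in G$, while retaining (7.2) and (7.3). We choose them so that

$$\text{the array }(S_r(c))\text{ has distance }d>0\text{ from }\mathcal E\text{ in the maximum norm.} \tag{7.4}$$

*Step 2: the Lagrangian.* After an affine change of time, suppose $I=[-3,3]$, and take $\tau=0$. Choose smooth nonnegative functions $\chi_r^\pm,\chi_0$ of $t$, each of integral $1$, whose supports are disjoint intervals. Those of the $\chi_r^-$ lie in $(-1,0)$ and the others in $(0,1)$. Choose also $\chi\in C_c^\infty(-2,2)$ with $0\le\chi\le1$ and $\chi=1$ on $[-1,1]$.

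Put $\Gamma=k+2M^2+3$, and fix $\gamma\in(0,1)$ with $8\Gamma\gamma\le d$. The function $\beta(s)=\gamma\log(1+e^{s/\gamma})$ is convex, with $0\le\beta'\le1$ and $|\beta(s)-\max(s,0)|\le\gamma$. Define

$$\begin{aligned}L(t,x,v)={}&\sum_{r,\pm}\chi_r^\pm(t)\,\beta\Big(\frac{v_1}\delta+\phi_r^\pm(x)\Big)+\chi_0(t)\big(2\theta x_1^2+\gamma|x|^2\big)\\&+\chi(t)\Big[\kappa|v|^2+\Big(\frac{|v|^2}{\rho^2}+\frac{|x|^2}{4M^2}\Big)^m\Big].\end{aligned}\tag{7.5}$$

We shall choose $\rho,\kappa>0$ and the integer $m$ so that $\Phi$ is convex for every $\delta>0$.

Given Lipschitz arcs $x,\xi$, put

$$u=\xi(0),\qquad\omega=\Big(\int_{-1}^1|\dot\xi|^2dt\Big)^{1/2},\qquad\sigma=\min\Big\{1,\int_{-1}^1|\dot x|\,dt\Big\}.$$

Thus $|\xi(t)-u|\le\omega$ on $[-1,1]$. Since $\beta''\ge0$, the first line of (7.5) contributes to $\Phi''(x)[\xi]$ at least

$$\sum_{r,\pm}\int\chi_r^\pm\,\beta'\Big(\frac{\dot x_1}{\delta}+\phi_r^\pm(x)\Big)\nabla^2\phi_r^\pm(x)[\xi]\,dt+\int\chi_0\,(4\theta\xi_1^2+2\gamma|\xi|^2)\,dt .$$

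If we replace $\xi(t)$ by $u$, and $x(t)$ by $x(0)$ in the Hessians, the result is at least $2\gamma|u|^2$, by (7.2). The Hessians are bounded and Lipschitz. Hence the contribution is at least

$$2\gamma|u|^2-\Lambda(\sigma|u|^2+\omega|u|+\omega^2), \tag{7.6}$$

where $\Lambda\ge1$ depends only on the functions $\phi_r^\pm$.

Take $\rho=\gamma/(2\Lambda)$, and take $m\ge2M^2$ with $2^{-m}\le\gamma$. The bracket in (7.5) has Hessian at least $2\kappa|\eta|^2+g(v)|\xi|^2$ in the direction $(\xi,\eta)$, where

$$g(v)=\frac m{2M^2}\Big(\frac{|v|}\rho\Big)^{2m-2}\ge2\Lambda\max(|v|-\rho,0).$$

Consequently $\int_{-1}^1g(\dot x)\,dt\ge g_0$, where $g_0=2\Lambda\max(\sigma-2\rho,0)\le2\Lambda$. Also $|\xi(t)|^2\ge\frac12|u|^2-\omega^2$ on $[-1,1]$. The second line of (7.5) thus contributes at least

$$2\kappa\omega^2+g_0\min_{[-1,1]}|\xi|^2\ge(2\kappa-2\Lambda)\omega^2+\Lambda(\sigma-2\rho)|u|^2 .$$

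Adding (7.6), we find

$$\Phi''(x)[\xi]\ge\gamma|u|^2-\Lambda\omega|u|+(2\kappa-3\Lambda)\omega^2 .$$

This is nonnegative once $2\kappa\ge3\Lambda+\Lambda^2/(4\gamma)$. We fix such a $\kappa$.

*Step 3: the arcs.* For $c\in G$, let $h_c$ be the Lipschitz function with $h_c(0)=0$ whose derivative is $-\phi_r^\pm(c)$ on the support of $\chi_r^\pm$ and zero elsewhere. Set

$$z_c(t)=c+(\delta h_c(t),0)\qquad\text{for }|t|\le2 .$$

Extend $z_c$ continuously so that it is affine on $[-3,-2]$ and $[2,3]$ and zero for $|t|\ge3$. Let $Z$ be the set associated with this family at the beginning of the section.

For a probability vector $\lambda$ on $G$ and a function $f$ on $\mathbb R^2$, write

$$\bar c=\sum\lambda_cc,\qquad J_\lambda f=\sum\lambda_cf(c)-f(\bar c).$$

We have $z_\lambda(0)=\bar c$. As $\delta\to0$, $(z_\lambda,\dot z_\lambda)\to(\bar c,0)$ on $[-2,2]$, uniformly in $t$ and $\lambda$. On the support of $\chi_j^\pm$, the first component of $\dot z_\lambda/\delta$ equals $-\sum\lambda_c\phi_j^\pm(c)$. Since $|\bar c|^2\le2M^2$, we can fix $\delta$ so small that, for every $\lambda$,

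$$\Big|\Phi^-(z_\lambda)-\sum_j\max(-J_\lambda\phi_j^-,0)\Big|\le\Gamma\gamma,$$

$$\Big|\Phi^+(z_\lambda)-\sum_j\max(-J_\lambda\phi_j^+,0)-2\theta\bar c_1^{\,2}\Big|\le\Gamma\gamma .$$

Here $\beta$ accounts for an error of at most $k\gamma$, the term $\gamma|x|^2$ for $2M^2\gamma$, the limit of the bracket in (7.5) for $2\gamma$, and the passage to the limit for $\gamma$.

The sums over $j$ vanish when $\lambda$ is a point mass. When $\lambda$ is carried by an $r$-row, they reduce to $-J_\lambda\phi_r^\pm$, by (7.3). On the line containing that row, $\phi_r^-$ and $\phi_r^++2\theta c_1^2$ differ by constants from $S_r$ and $-S_r$, respectively. For such $\lambda$ it follows that

$$|J^-(\lambda)-J_\lambda S_r|\le2\Gamma\gamma,\qquad|J^+(\lambda)+J_\lambda S_r|\le2\Gamma\gamma . \tag{7.7}$$

*Step 4: conclusion.* Let $\varepsilon=d/6$, suppose (7.1) holds, and take the vectors $e_c\in\mathbb R^D$ of Proposition 3. Let $\lambda,\mu$ be carried by the same $r$-row, with $\sum\lambda_ce_c=\sum\mu_ce_c$. They have the same barycenter, so Proposition 3 and (7.7) give

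$$\sum(\lambda_c-\mu_c)S_r(c)=J_\lambda S_r-J_\mu S_r\ge-3\varepsilon-4\Gamma\gamma\ge-d .$$

The same holds with $\lambda$ and $\mu$ interchanged.

Now let $(\alpha_c)$ be any real numbers indexed by the row, with $\sum\alpha_ce_c=0$. Their sum is zero, so $\alpha$ is $\frac12\sum|\alpha_c|$ times such a difference $\lambda-\mu$. Thus

$$\Big|\sum\alpha_cS_r(c)\Big|\le\frac d2\sum|\alpha_c| .$$

By the duality between the sum norm and the maximum norm, there is a $q\in\mathbb R^D$ with $|S_r(c)-\langle q,e_c\rangle|\le d/2$ throughout the row. Doing this for every row places $(S_r(c))$ within $d/2$ of $\mathcal E$, contrary to (7.4). ∎

## 8. Functionals with No Convex Representation

Placing the functionals of Proposition 4 on disjoint time intervals, at small or at large spatial scales, shows that both restrictions in Theorem 2 are needed.

**Theorem 3.** *Let $n=2$ and $l=0$.*

(a) *There is a Lagrangian $L(t,x,v)$ of class $C^\infty$ such that $\Phi$ is convex on $A_2^\infty$, but $N(\Phi,X_R)=\infty$ for every $R>0$.*

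(b) *There is a Lagrangian $L(t,x,v)$ of class $C^\infty$ such that $\Phi$ is strongly convex on bounded sets, but $N(\Phi,X_R)\to\infty$ as $R\to\infty$. In particular, $N(\Phi,A_2^\infty)=\infty$.*

*Proof.* Choose disjoint nondegenerate compact intervals $I_j\subset(0,T)$, $j\ge1$. Let $L_j,\Phi_j,Z_j,\varepsilon_j$ be given by Proposition 4 for $I=I_j$ and $N=j$. Subtracting from $L_j$ its first-order Taylor polynomial in $(x,v)$ at the origin preserves every assertion of that proposition. We may thus assume

$$L_j(t,0,0)=0,\qquad\nabla L_j(t,0,0)=0 . \tag{8.1}$$

Consider

$$L_*(t,x,v)=\sum_jb_jL_j(t,x/a_j,v/a_j),\qquad a_j,b_j>0 .$$

We require that the $j$th term and its derivatives of order at most $j$ be bounded by $2^{-j}$ for $|x|,|v|\le j$. Then $L_*$ is of class $C^\infty$, and its integral $\Phi_*(x)=\sum b_j\Phi_j(x/a_j)$ is convex. Arcs in $Z_j$ vanish on all the other intervals, so

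$$\Phi_*(a_jx)=b_j\Phi_j(x)\qquad\text{for }x\in Z_j . \tag{8.2}$$

For (a), first choose $a_j$ so small that $a_jZ_j\subset X_{1/j}$, and then $b_j$ small enough to meet the requirement on derivatives. Let $\Phi=\Phi_*$. Suppose $\Psi$ represents $\Phi$ on $X_R$ with $N$ additional states, and take $j\ge\max(N,1/R)$. By (8.2), $b_j^{-1}\Psi(a_jx,y)$ represents $\Phi_j$ on $Z_j$ with at most $j$ additional states. This contradicts Proposition 4.

For (b), take $b_j=a_j^{3/2}$ with $a_j$ large. By (8.1), the $j$th term and each of its derivatives are $O(a_j^{-1/2})$ on any fixed bounded set, so the requirement on derivatives is met. Let $\Phi=\Phi_*+\Theta$, where

$$\Theta(x)=\int_0^T(1+|x|^2+|\dot x|^2)^{1/2}\,dt .$$

Then $\Phi$ is strongly convex on bounded sets. Since $\Theta(a_jx)=O(a_j)$ uniformly for $x\in Z_j$, we can also take $a_j$ so large that

$$|b_j^{-1}\Phi(a_jx)-\Phi_j(x)|\le\varepsilon_j\qquad\text{for }x\in Z_j .$$

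Proposition 4 now shows that $N(\Phi,X_R)>j$ as soon as $X_R$ contains $a_jZ_j$. ∎

*Remark.* In part (a), $L_{vv}$ is only positive semidefinite. We have not determined whether, for $n\ge2$, a smooth convex functional with $L_{vv}$ everywhere positive definite must have $N(\Phi,X_R)<\infty$.

## References

1. E. Balas, Disjunctive programming, *Ann. Discrete Math.* **5** (1979), 3–51.
2. F. H. Clarke and V. Zeidan, Sufficiency and the Jacobi condition in the calculus of variations, *Canad. J. Math.* **38** (1986), 1199–1209.
3. B. Dacorogna, Convexity of certain integrals of the calculus of variations, *Proc. Roy. Soc. Edinburgh Sect. A* **107** (1987), 15–26.
4. B. Dacorogna and O. Došlý, Convexity of certain integrals of the calculus of variations, III, *Boll. Un. Mat. Ital. B* (7) **11** (1997), 837–850.
5. S. Fiorini, T. Rothvoß, and H. R. Tiwary, Extended formulations for polygons, *Discrete Comput. Geom.* **48** (2012), 658–668.
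6. A. Griewank and Ph. L. Toint, On the existence of convex decompositions of partially separable functions, *Math. Programming* **28** (1984), 25–49.
7. J. W. Helton and J. Nie, Sufficient and necessary conditions for semidefinite representability of convex hulls and sets, *SIAM J. Optim.* **20** (2009), 759–791.
8. J. B. Lasserre, D. Henrion, C. Prieur, and E. Trélat, Nonlinear optimal control via occupation measures and LMI-relaxations, *SIAM J. Control Optim.* **47** (2008), 1643–1666.
9. R. T. Rockafellar, Conjugate convex functions in optimal control and the calculus of variations, *J. Math. Anal. Appl.* **32** (1970), 174–222.
10. C. Scheiderer, Spectrahedral shadows, *SIAM J. Appl. Algebra Geom.* **2** (2018), 26–44.
11. R. Vinter, Convex duality and nonlinear optimal control, *SIAM J. Control Optim.* **31** (1993), 518–538.
12. J. C. Willems, Dissipative dynamical systems, I and II, *Arch. Rational Mech. Anal.* **45** (1972), 321–393.
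13. M. Yannakakis, Expressing combinatorial optimization problems by linear programs, *J. Comput. System Sci.* **43** (1991), 441–466.
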